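# Stretched-Exponential Gradient Growth in Batch Normalized Residual Networks of Finite Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch normalization (BN) and residual connections are widely believed to limit gradient growth to a polynomial in the depth. We show that this fails when the width and batch size are fixed and the depth $L$ tends to infinity. We study randomly initialized, fully connected networks with one BN/ReLU/linear layer in each residual branch. Let $n$ be the width, $B$ the batch size, and $\kappa>0$ the ratio of the BN constant $\varepsilon$ to the variance of a Gaussian weight. If $\kappa\le3^{-6}$, $n\ge\max(3B,2/\sqrt\kappa)$ and the input batch is nondegenerate, then the Jacobian from any fixed block to the output almost surely has norm $\exp(L^{1/2+o(1)})$. These conditions include width 256 and batch size 64 with He initialization and $\varepsilon=10^{-5}$. The growth comes from recurring periods in which the batch forms two clusters and the variance of one channel keeps returning to order one. The result is asymptotic, and we do not estimate the depth at which it takes effect.

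## 1. Introduction

Very deep networks became trainable through batch normalization (Ioffe and Szegedy, 2015) and residual connections (He et al., 2016). Let $x\in\mathbb R^B$ hold the values of one channel on a batch of $B\ge2$ samples. With its scale and shift at their initial values, BN computes

$$BN(x)=\frac{x-\operatorname{mean}(x)}{\sqrt{\operatorname{var}(x)+\varepsilon}},\qquad \varepsilon>0 .$$

A batch normalized residual network of width $n$ updates the activations $X^t\in\mathbb R^{n\times B}$ by

$$X^{t+1}=X^t+W^t\,\mathrm{ReLU}(BN(X^t)).\tag{1}$$

Here BN acts on each row, and the entries of the $n\times n$ matrices $W^t$ are independent $N(0,\sigma^2)$ variables.

Panigrahi, Chen and Kuo (2018) asked why the two devices together stabilize backpropagation. The accepted explanation is that a channel has variance of order $t$ at block $t$. BN divides by the standard deviation, so the block multiplies the gradient variance by $1+O(1/t)$. The product of these factors is polynomial in the depth. This argument replaces the variance of every channel by its typical value. We determine the growth rate without that replacement.

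BN ignores channel means, so from now on $X^t$ denotes the centered activations. Let $J_{\ell,L}=\partial X^L/\partial X^\ell$. The batch statistics are differentiated, as in training, and $\mathrm{ReLU}'(0)=0$. Call $X^0$ *nondegenerate* if any $B+2$ of its channels span the centered vectors of $\mathbb R^B$. This holds almost surely for a Gaussian linear embedding of affinely independent samples.

**Theorem 1.** *Put $\kappa=\varepsilon/\sigma^2$, and fix $X^0\neq0$ and a block $\ell$.*

*(a) If $n\ge3$, then $\mathbb P(\inf_{L\ge\ell}\|J_{\ell,L}\|\le\eta)\le\eta$ for all $\eta>0$. Moreover, almost surely $\log\|J_{\ell,L}\|\le\sqrt L\log^2L$ for all large $L$.*

*(b) If $X^0$ is nondegenerate and*

$$\kappa\le3^{-6},\qquad n\ge\max\bigl(3B,\;2/\sqrt\kappa\bigr),\tag{2}$$

*then almost surely*

$$\|J_{\ell,L}\|=\exp\bigl(L^{1/2+o(1)}\bigr)\qquad\text{as }L\to\infty .$$

With $\sigma^2=2/n$ (He et al., 2015) and $\varepsilon=10^{-5}$, condition (2) reads $93\le n\le274$ and $B\le n/3$. For fixed $\kappa\le 3^{-6}$ and $B$, it covers all large widths.

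Part (b) also holds for the gradient variance across the batch, which is the quantity measured by Panigrahi et al. Suppose the output gradient $\Gamma$ is an independent standard Gaussian matrix with its rows centered. The gradient variance, averaged over channels, is then a constant multiple of $|J_{\ell,L}^\top\Gamma|^2$. By the Borel–Cantelli lemma, $|J_{\ell,L}^\top\Gamma|$ is eventually within a factor $L^2$ of $\|J_{\ell,L}\|$.

This work makes two main contributions. The first is the growth exponent in Theorem 1. The second identifies its cause in the forward pass. For every $n\ge3$ and $\eta>0$, almost surely at least $L^{1/2-\eta}$ of the first $L$ blocks have a channel of bounded variance, once $L$ is large (Theorem 2).

Sec. 2 reviews earlier work. Sec. 3 analyzes one layer, and Sec. 4 the stack of residual blocks. Sec. 5 transfers the result to Langevin training, and Sec. 6 concludes. The longer derivations are in Appendices A–D.

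## 2. Review of Related Work

Balduzzi et al. (2017), Taki (2017) and Panigrahi et al. (2018) derived per-block gradient factors of the form $1+O(1/t)$, under independence or typical-activation assumptions. Labatie (2019) obtained power-law sensitivity using large-width approximations and assumed moment bounds. De and Smith (2020) analyzed the model (1) and explained its trainability by the linear growth of the forward variance. Theorem 1 shows that these conclusions do not extend to all depths at fixed width and batch size.

Without residual connections, Yang et al. (2019) found exponential gradient growth at infinite width. Meterez et al. (2023) bounded the gradients of a linear, orthogonally initialized network with uncentered BN. Nachum et al. (2024) showed that centering followed by ReLU can cluster a batch. The rate $\exp(\Theta(\sqrt L))$ appears in the mean-field theory of *unnormalized tanh* residual networks (Yang and Schoenholz, 2017). To our knowledge it has not been predicted for (1).

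We borrow several techniques. Lyapunov functions for zero-drift walks that are recurrent in high dimension appear in Peres et al. (2012) and Georgiou et al. (2016). Appendix B also uses the change of measure behind the support theorem of Stroock and Varadhan (1972). Conditioning a Gaussian matrix on its observed action is familiar from Bolthausen (2014). The use of Helly's theorem in Appendix D follows Calafiore and Campi (2005).

## 3. Gradient Propagation Through A Layer

### 3.1. Cascaded BN/ReLU Layer

Dividing $X^t$ by $\sigma$ leaves the Jacobians unchanged. We therefore take standard Gaussian weights and BN constant $\kappa$. Constants $c,C>0$ may depend on the fixed parameters but never on the depth. Let $\mathcal F_t$ be the $\sigma$-field generated by $W^0,\dots,W^{t-1}$.

Let $H$ be the space of centered vectors in $\mathbb R^B$, let $d=B-1$ be its dimension, and let $P$ be the centering projection. We use the inner product $\langle x,y\rangle=B^{-1}\sum_a x(a)y(a)$, so that $|x|^2$ is the batch variance. Put $r=r(x)=\sqrt{|x|^2+\kappa}$. The centered output of BN/ReLU and its derivative are

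$$f(x)=\frac{Px_+}{r},\qquad Df(x)v=\frac1r\,P\,\mathbf 1_{x>0}\Bigl(v-\frac{\langle x,v\rangle}{r^2}x\Bigr).\tag{3}$$

Thus $c|x|/r\le|f(x)|\le1$ and $\|Df(x)\|\le1/r$.

Write $x_j^t\in H$ for the channels of $X^t$, and $v_j^t$ for those of a perturbation $V^t=J_{0,t}V^0$. We view both as $n\times d$ matrices, with Frobenius norm $|\cdot|$. Then

$$X^{t+1}=X^t+W^tF_t,\qquad V^{t+1}=V^t+W^tD_t,\tag{4}$$

where $F_t$ has rows $f(x_j^t)$ and $D_t$ has rows $Df(x_j^t)v_j^t$.

### 3.2. Two-Cluster Batches

Split the batch into clusters $A$ and $A^c$ with $1\le|A|\le B/2$. We call $\theta=P\mathbf 1_A/|P\mathbf 1_A|$ a *pattern*, and put $q=1-|A|/B\ge\frac12$. Every $x\in H$ decomposes as $x=s\theta+y$ with $y=y^++y^-$. Here $y^+$ and $y^-$ are centered and supported on $A$ and $A^c$, respectively. We have

$$P\mathbf 1_Ax=qs\theta+y^+,\qquad P\mathbf 1_{A^c}x=(1-q)s\theta+y^-.\tag{5}$$

Let $q(s)=q$ for $s>0$ and $q(s)=1-q$ for $s<0$. Then $f(s\theta)=q(s)s\theta/r$. The derivative $Df(s\theta)$ acts on the three components by the scalars

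$$a^0(s)=\frac{q(s)\kappa}{r^3},\qquad a^+(s)=\frac{\mathbf 1_{s>0}}r,\qquad a^-(s)=\frac{\mathbf 1_{s<0}}r .$$

Suppose all channels but one are very large positive multiples of $\theta$. In the limit, the remaining channel follows the *reduced system*

$$x_{t+1}=x_t+w_tf(x_t)+q\sqrt{n-1}\,z_t\theta,\tag{6}$$

where the $w_t,z_t$ are independent standard Gaussians. The line $\mathbb R\theta$ is invariant. Along a trajectory $x_t=s_t\theta$, the Jacobian of (6) is diagonal, with entries

$$\Pi^*_t=\prod_{k<t}\bigl(1+w_ka^*(s_k)\bigr),\qquad *\in\{0,+,-\}.$$

**Lemma 1.** *Assume (2). From any starting point on the line, almost surely $s_t$ visits every open interval infinitely often, $|\Pi_t^0|\to\infty$, and $\Pi_t^\pm\to0$.*

The proof is in Appendix A.

### 3.3. Discussion

Each passage of the channel near zero affects the two kinds of direction differently. Within a cluster, the mean logarithm of the multiplier has a negative integral over $s$, of order $\kappa^{1/2}$. Between the clusters the integral is positive, of order $\kappa^{1/3}$. The clusters therefore tighten while the gradient along $\theta$ grows.

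## 4. Gradient Propagation Through Resnet Blocks

### 4.1. General Bounds

For a matrix $Y$, put $\operatorname{vol}(Y)=\sqrt{\det Y^\top Y}$. Write $\operatorname{col}Y$ for its column space and $Y_I$ for its rows indexed by $I$.

**Lemma 2.** *Let $Y_t$ be $|I|\times k$ matrices with $|I|\ge k+2$ and $\operatorname{vol}(Y_0)>0$. Suppose $Y_{t+1}=Y_t+W_I^tE_t$, where $E_t$ is $\mathcal F_t$-measurable. Then $1/\operatorname{vol}(Y_t)$ is a supermartingale.*

*Proof.* Add the contributions of the columns of $W_I^t$ one at a time. After an orthogonal change of basis in $\mathbb R^k$, such a contribution adds an isotropic Gaussian vector to the last column only. The volume is a fixed multiple of the norm of that column modulo the others. This quotient has dimension at least 3, where $1/|z|$ is superharmonic. ∎

We also use three elementary facts.

* **(F1)** Almost surely, $\|W^t\|\le\log t$ and $|X^t|\le t$ for large $t$. This follows from Gaussian tails and the martingale strong law.
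* **(F2)** If $n\ge3$, then $\inf_t|X^t|>0$ almost surely. Apply Lemma 2 to $X^tu$, where $X^0u\ne0$.
* **(F3)** Suppose a martingale has conditionally Gaussian increments with total variance in $[c,C]$. Then it leaves a ball of radius $R\ge1$ in expected time $O(R^2)$. Indeed, a truncated exit time $\tau$ satisfies $c\,\mathbb E\tau\le2R^2+C'\sqrt{\mathbb E\tau}$, since the squared last increment is at most the square root of the sum of all fourth powers.

*Proof of Theorem 1(a).* By (F2) we may take $\ell=0$. For the first claim, apply Lemma 2 and the maximal inequality to $V^tu$, where $|u|=|V^0|=|V^0u|=1$.

For the second claim, (4) gives

$$\mathbb E\bigl[|V^{t+1}|^2\mid\mathcal F_t\bigr]\le|V^t|^2\Bigl(1+n\sum_jr(x_j^t)^{-2}\Bigr).$$

Put $S_L=\sum_{t<L}\sum_jr(x_j^t)^{-2}$. Then $|V^L|^2e^{-nS_L}$ is a supermartingale, so it is almost surely bounded. It remains to bound $S_L$.

The function $\psi(x)=|x|-\log(1+|x|)$ has Hessian at least $(1+|x|)^{-2}I$. While $|X^t|\ge\eta$, the increment of each channel has variance at least $c_\eta$. Hence $\psi(x_j^t)$ has drift at least $c'_\eta r(x_j^t)^{-2}$. Since $0\le\psi(x)\le|x|$, stopping when $|X^t|<\eta$ gives

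$$\mathbb E\bigl[S_L;\ \inf_t|X^t|\ge\eta\bigr]\le C_\eta\sqrt L .$$

Markov's inequality and Borel–Cantelli along powers of two, together with (F2), give $S_L=O(\sqrt L\log^{3/2}L)$ almost surely. Let $V^0$ range over a basis to finish. ∎

### 4.2. Variance Analysis in Forward Pass

For a channel $i$ and a pattern $\theta$, define

$$\mathcal K_\delta=\mathcal K_\delta(i,\theta)=\Bigl\{X:\ |x_j|\ge1/\delta\ \text{ and }\ \bigl|x_j/|x_j|-\theta\bigr|\le\delta\ \text{ for all }j\ne i\Bigr\}.$$

On this set, channel $i$ approximately follows (6).

**Theorem 2.** *Let $n\ge3$, $\kappa>0$ and $X^0\ne0$. For every $\eta>0$ there is an $R$ with the following property. For every $\delta>0$, almost surely for all large $L$, there are $i$, $\theta$ and at least $L^{1/2-\eta}$ times $t\le L/2$ at which*

$$X^t\in\mathcal K_\delta(i,\theta),\qquad|x_i^t|\le R,\qquad\min_{j\ne i}|x_j^t|\ge L^{1/4}.\tag{7}$$

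Appendix B gives the proof. At each scale of $|X^t|$, the network enters some $\mathcal K_\delta$ with probability bounded below. Channel $i$ then returns to a bounded set almost as often as a one-dimensional random walk.

### 4.3. Variance Analysis in Backward Pass

Since $\|J^\top\|=\|J\|$, it suffices to follow one perturbation forward. We first show that each time in (7) offers a chance of amplification. Put $Y=\langle\theta,v_i\rangle$. For constants $K\ge1$ and $\nu>0$, call $V$ *aligned* if

$$|v_i-Y\theta|\le|Y|\quad\text{and}\quad|V|\le K|Y|,$$

and let $\mathcal S=\{s\theta+y:1\le s\le2,\ |y|\le\nu\}$.

**Lemma 3.** *Assume (2). Given $R$ and $G\ge2$, there are $T,K,\nu,\delta,c>0$ such that the following hold from every state in $\mathcal K_\delta$.*

1. *If $|x_i|\le R$, then $x_i\in\mathcal S$ three blocks later with probability at least $c$.*
2. *Suppose $x_i\in\mathcal S$ and $V$ is aligned. With probability at least $\frac12$, at some time within $T$ blocks both properties hold again and $|Y|$ has grown by a factor at least $G$.*

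The perturbation arriving from the input need not be aligned. The next lemma shows that it cannot avoid the expanding direction by more than a polynomial factor. Call $V^0$ *generic* if $(V^0\theta)_I\notin\operatorname{col}X_I^0$ for every pattern $\theta$ and every set $I$ of $d+3$ channels. Almost every $V^0$ is generic. Put $U_t=V^t\theta\in\mathbb R^n$.

**Lemma 4.** *Let $n\ge3B$, let $X^0$ be nondegenerate, and let $V^0$ be generic. There is a constant $C_*$ such that almost surely the following holds for all large $t$ and all $i,\theta$. If every channel $j\ne i$ has the signs of $\theta$ at times $t-1$ and $t$, then*

$$\operatorname{dist}(D_tu,\operatorname{col}F_t)\ge t^{-C_*}\,|\langle u,\theta\rangle|\,\max_{k\le t}|U_k|\qquad\text{for all }u\in H.\tag{8}$$

These lemmas are proved in Appendices C and D.

*Proof of Theorem 1(b).* Part (a) gives the upper bound. By Lemma 2, $X^\ell$ is almost surely nondegenerate, so we may take $\ell=0$.

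Fix a generic unit $V^0$ and $\eta\in(0,\frac18)$. Take $R$ from Theorem 2, put $G=2^{(C_*+1)/\eta}$, and apply Lemma 3. Decrease $\delta$ so that on $\mathcal K_\delta$ all channels $j\ne i$ have the signs of $\theta$.

Fix $i$, $\theta$ and an integer $t_0$. Set $Z_t=1/|U_t|$ before the first time $t\ge t_0$ at which the implication in Lemma 4 fails, and set $Z_t=0$ from then on. By Lemma 2, $Z_t$ is a supermartingale.

For large $L$, put $k=\lceil\eta\log_2L\rceil$ and $\Delta=3+kT$. Call $t\in[t_0,L/2]$ *trapped* if (7) holds with $\delta/2$ in place of $\delta$. We claim that at a trapped stopping time $\tau$,

$$\mathbb P\bigl(Z_t\le Z_\tau/2\text{ for some }t\in[\tau,\tau+\Delta]\ \big|\ \mathcal F_\tau\bigr)\ge cL^{-\eta}.\tag{9}$$

Start an auxiliary perturbation at time $\tau+3$, equal to $\theta$ in channel $i$ and zero elsewhere. It is aligned. By Doob's inequality, the probability of leaving $\mathcal K_\delta$ within $\Delta$ blocks is $O(\Delta L^{-1/2})$. Apply the first part of Lemma 3 once and the second part $k$ times. With probability at least

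$$c2^{-k}-O(\Delta L^{-1/2})\ge c'L^{-\eta},$$

the states $X^{\tau+1},X^{\tau+2}$ lie in $\mathcal K_\delta$ and the auxiliary perturbation reaches $|Y|\ge G^k$ by time $\tau+\Delta$. Call this event $E$, and let $t'$ be the first time that $|Y|\ge G^k$.

Now condition on all weights except row $i$ of $W^{\tau+2}$, and on the projection of that row onto $\operatorname{col}F_{\tau+2}$. This determines the whole forward pass. It also determines $E$, $t'$ and $J_{\tau+3,t'}$. The rest of the row is still standard Gaussian in the orthogonal complement.

On $E$, the $i$th entry of $U_{t'}$ equals $\langle u,v_i^{\tau+3}\rangle$ plus a fixed number, where $u$ is fixed and $|\langle u,\theta\rangle|\ge G^k$. By (4), this entry is Gaussian with standard deviation $\operatorname{dist}(D_{\tau+2}u,\operatorname{col}F_{\tau+2})$. Either $Z_{\tau+2}=0$, or (8) bounds this standard deviation below by

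$$L^{-C_*}G^k|U_\tau|\ge L|U_\tau|.$$

In the second case $|U_{t'}|\ge2|U_\tau|$ with conditional probability at least $\frac12$. This proves (9).

The process $\sqrt{Z_t}$ is also a supermartingale. Stop it at the first halving of $Z$ and use $\sqrt z=\frac{1+z}2-\frac{(1-\sqrt z)^2}2$. Then (9) gives

$$\mathbb E\bigl[\sqrt{Z_{\tau+\Delta}}\mid\mathcal F_\tau\bigr]\le(1-cL^{-\eta})\sqrt{Z_\tau}.$$

Choose trapped times successively, each as early as possible subject to a spacing of at least $\Delta$. Let $E_L$ be the event that at least $L^{1/2-2\eta}$ are chosen. Iterating the last inequality yields

$$\mathbb E\bigl[\sqrt{Z_L};E_L\bigr]\le C\exp(-cL^{1/2-3\eta}).$$

By Markov's inequality and Borel–Cantelli, almost surely $Z_L\le\exp(-cL^{1/2-3\eta})$ for all large $L$ at which $E_L$ occurs. This holds simultaneously for all $i,\theta,t_0$.

By Lemma 4, almost surely some $t_0$ makes $Z_t=1/|U_t|$ for all $t$, $i$ and $\theta$. By Theorem 2, for every large $L$ the event $E_L$ occurs for one of the finitely many pairs $(i,\theta)$. Hence $\|J_{0,L}\|\ge|U_L|\ge\exp(cL^{1/2-3\eta})$. Let $\eta\to0$. ∎

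### 4.4. Discussion

The polynomial law corresponds to $S_L\approx\log L$, which is what independent isotropic random walks give in dimension $d\ge3$. In the network, however, the channels generate each other's noise. When they align, that noise becomes nearly one-dimensional, and $S_L$ grows to $L^{1/2-o(1)}$. Lemma 2 prevents the resulting gradient growth from being undone later.

Alignment is a very rare event when $n$ and $B$ are large, and the proof uses only $O(\log L)$ attempts at it. We therefore expect the polynomial law to remain a good description at practical depths.

## 5. Gradient Propagation During Training

Panigrahi et al. were also concerned with gradients after initialization. A standard comparison of measures extends Theorem 1 to one class of training rules.

Let $P_0$ be the initial law of the weights of an $L$-block network, and let $\mathcal E$ be a measurable loss with values in $[0,1]$. Consider any Markov training rule, started from $P_0$, that preserves $\pi=z^{-1}e^{-\beta\mathcal E}P_0$, where $z$ is the normalizing constant. Metropolis-adjusted Langevin training with weight decay matched to $P_0$ is an example.

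**Corollary.** *Under the hypotheses of Theorem 1(b), fix $\beta,\eta>0$. The probability that the trained weights satisfy*

$$L^{1/2-\eta}\le\log\|J_{\ell,L}\|\le L^{1/2+\eta}$$

*tends to one as $L\to\infty$, uniformly in the loss, the rule and the deterministic training time.*

*Proof.* We have $P_0\le ze^\beta\pi$, and training preserves this inequality. The law at any training time is thus at most $ze^\beta\pi\le e^\beta P_0$. Apply Theorem 1(b). ∎

## 6. Conclusion and Future Work

In the model (1), BN and residual connections prevent both vanishing and exponential growth of the Jacobian norm at every width $n\ge3$. Under (2), with a nondegenerate batch, the norm nevertheless grows as $\exp(L^{1/2+o(1)})$, faster than every polynomial.

Several questions remain open. We have not determined the crossover depth or the growth rate outside (2), including the case $\varepsilon=0$. Branches with several layers, convolutions and plain SGD also require further arguments.

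## Appendix A

We prove Lemma 1.

**Recurrence.** Temporarily measure $s$ in units of $q\sqrt{n-1}$. The increment from $s$ is then centered Gaussian with variance $v(s)\in[1,1+\alpha]$, where $\alpha=1/(n-1)$. The transition densities are positive and continuous, and $\sqrt{|s|}$ has negative drift outside a compact set.

We use three standard consequences (Meyn and Tweedie, 2009, Theorems 9.1.8, 10.0.1 and 17.3.2).

* The chain is Harris recurrent, so it visits every open interval infinitely often.
* It has a locally finite invariant measure $\mu$. The restriction $\mu_0$ to $[-1,1]$ is invariant for the chain watched on that interval. If $\tau$ is the return time, then $\mu(h)=\mathbb E_{\mu_0}\sum_{t<\tau}h(s_t)$ for $h\ge0$.
* For $h,g\in L^1(\mu)$ with $\mu(g)\neq0$, almost surely $\sum_{t<T}h(s_t)\big/\sum_{t<T}g(s_t)\to\mu(h)/\mu(g)$.

**The invariant density is bounded.** Let $p_\xi$ be the centered Gaussian density of variance $\xi$, and put

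$$h_b(s)=\mathbb E_s|s_1-b|-|s-b|=\int_0^{v(s)}p_\xi(s-b)\,d\xi .$$

The bounded function $|s-b|-|s|$ has drift $h_b-h_0$. Stopping at $\tau$, with initial measure $\mu_0$, gives $\mu(h_b)=\mu(h_0)$. This number is finite, because

$$h_0(s)\le2v(s)p_{v(s)}(s)\le C\,\mathbb P_s(|s_1|\le1).$$

Since $h_b\ge c$ on $[b-1,b+1]$, these intervals have uniformly bounded mass. Hence the density $\rho(b)=\int p_{v(s)}(b-s)\,\mu(ds)$ of $\mu$ is bounded. Normalize it so that $\sup\rho=1$.

**The invariant density is nearly constant.** Let $k_1$ have Fourier transform $\hat k_1(\omega)=u/(e^u-1)$, where $u=\omega^2/2$. This function is at most $e^{-u/2}$, and its logarithmic derivative in $u$ lies in $(-1,0)$. Thus $\|\hat k_1\|_2^2$ and $\|\hat k_1'\|_2^2$ are both at most $\sqrt{2\pi}$. By Cauchy–Schwarz and Plancherel,

$$\|k_1\|_1^2\le\pi\int(1+s^2)k_1^2\,ds\le\sqrt{2\pi}<1.6^2 .$$

For $\xi>1$, put $k_\xi=k_1*p_{\xi-1}$. Then $\|k_\xi\|_1<1.6$ and $k_\xi-p_1*k_\xi=-\partial_\xi p_\xi$. Invariance of $\rho$ reads

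$$\rho-p_1*\rho=\int_1^{1+\alpha}\partial_\xi p_\xi*(\rho\mathbf 1_{v>\xi})\,d\xi .$$

Therefore the bounded function $\tilde\rho=\rho+\int_1^{1+\alpha}k_\xi*(\rho\mathbf 1_{v>\xi})\,d\xi$ satisfies $\tilde\rho=p_1*\tilde\rho$. Iterating gives $\tilde\rho=p_m*\tilde\rho$, whose derivative is $O(m^{-1/2})$. So $\tilde\rho$ is constant.

The convolution of $k_\xi$ with a $[0,1]$-valued function has oscillation at most $\|k_\xi\|_1$. Since $n\ge2/\sqrt\kappa\ge54$, we obtain

$$1-\lambda\le\rho\le1,\qquad\lambda=\frac{1.6}{n-1}\le0.82\sqrt\kappa .\tag{10}$$

We now return to the original units, keeping the normalization $\sup\rho=1$.

**The mean logarithmic multipliers.** By symmetry, $\mathbb E\log|1+wa|=\frac12\mathbb E\log|1-w^2a^2|$ for a standard Gaussian $w$. We use the classical integral

$$\int_0^\infty\log\Bigl|1-\frac z{s^2+\kappa}\Bigr|\,ds=\pi\bigl(\operatorname{Re}\sqrt{\kappa-z}-\sqrt\kappa\bigr),\qquad z\in\mathbb C,\tag{11}$$

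with the principal square root.

For $a^\pm$, the mean logarithm on the relevant half-line is $g(s)=\frac12\mathbb E\log|1-w^2/r^2|$. By (11),

$$\int_0^\infty g=\frac\pi2\Bigl(\mathbb E\sqrt{(\kappa-w^2)_+}-\sqrt\kappa\Bigr)\le-1.5\sqrt\kappa .$$

Also $\int_0^\infty g_+\le\mathbb E\int_0^\infty\log_+(|w|/s)\,ds=\mathbb E|w|<0.8$. On either half-line, (10) gives

$$\int g\rho\le(1-\lambda)\int g+\lambda\int g_+<0 .$$

For $a^0$, let $p\in\{q,1-q\}$ and $g_p(s)=\frac12\mathbb E\log|1-w^2p^2\kappa^2/r^6|$. Put $u=|wp|^{2/3}\kappa^{-1/3}$. Factoring over the cube roots of unity and applying (11) gives

$$\int_0^\infty g_p=\frac{\pi\sqrt\kappa}2\,\mathbb E\Bigl[\sum_{\zeta^3=1}\operatorname{Re}\sqrt{1-\zeta u}-3\Bigr]\ge\frac{\pi\sqrt\kappa}2\,\mathbb E\Bigl[\sqrt{(1-u)_+}+\sqrt{3+3u}-3\Bigr].$$

The inequality holds because the two nonreal roots together contribute $(2\sqrt{1+u+u^2}+2+u)^{1/2}$.

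The last bracket is always at least $\sqrt6-3$. Moreover,

$$\mathbb E|w|^{1/3}=2^{1/6}\Gamma(2/3)/\sqrt\pi\in(0.85,0.86).$$

For $p=q\ge\frac12$ this gives $\mathbb E\sqrt u>2$. By Jensen's inequality, the bracket then has mean at least $\sqrt{15}-3$.

Finally, $\int_0^\infty(g_p)_+\le\mathbb E\int_0^\infty\log_+(|w|\kappa/s^3)\,ds=3\kappa^{1/3}\mathbb E|w|^{1/3}<0.29$. Adding the two half-lines and using (10),

$$\int_{\mathbb R}\mathbb E\log|1+wa^0(s)|\,\rho(s)\,ds\ge\Bigl[\frac\pi2(\sqrt{15}+\sqrt6-6)-0.82\cdot0.58\Bigr]\sqrt\kappa>0 .$$

**Conclusion.** Let $A_t=\sum_{k<t}(1+s_k^2)^{-1}$, which tends to infinity. The increments of $\log|\Pi_t^*|$ have conditional second moments at most $C/(1+s_t^2)$. Their martingale part is therefore $o(A_t)$. By the ratio theorem, $A_t^{-1}\log|\Pi_t^*|$ has a positive limit for $*=0$ and a negative limit for $*=\pm$. ∎

## Appendix B

We prove Theorem 2. Fix $\gamma\in(\frac12,1)$, to be taken close to 1, and put $f_0(x)=Px_+/|x|$. It suffices to treat small $\delta$.

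**Step 1: a Lyapunov function.** For each pattern, we construct $R$, $\delta_0$ and a function $\Phi$ with $c|x|^\gamma\le\Phi(x)\le C|x|^\gamma$ such that

$$\mathbb E[\Phi(x_i^{t+1})\mid\mathcal F_t]\le\Phi(x_i^t)\qquad\text{if }X^t\in\mathcal K_{\delta_0}\text{ and }|x_i^t|>R.\tag{12}$$

Define

$$\mathcal Lg(x)=D^2g(x)[f_0(x),f_0(x)]+(n-1)q^2D^2g(x)[\theta,\theta],$$

$$\Psi(x)=\sum_{\{a,b\}}|x(a)-x(b)|^{\gamma-2}\bigl(x(a)_+-x(b)_+\bigr)^2 .$$

The sum is over pairs in the same cluster, and a term is zero when $x(a)=x(b)$. The function $\Psi$ is continuous. Let $\mathcal Z$ be its zero set on the unit sphere.

On $\mathcal Z$, the vector $x_+$ is constant on each cluster, so it is a positive multiple of $\mathbf 1_A$ or $\mathbf 1_{A^c}$. Thus $f_0(x)$ is parallel to $\theta$, and $s\ne0$. By compactness, $g=(s^2+\alpha|y|^2)^{\gamma/2}$ has $\partial_s^2g<0$ on $\mathcal Z$ for small $\alpha>0$. Hence $\mathcal Lg<0$ on $\mathcal Z$. For a large constant $b_0$, it follows that

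$$\mathcal Lg-b_0\gamma(1-\gamma)\Psi<0\quad\text{on the whole unit sphere.}$$

Next put $\psi_\xi(x)=\sum_{\{a,b\}}|\Lambda_{ab}x|^\gamma$, where $\Lambda_{ab}x=(x(a)-x(b),\,\xi x)\in\mathbb R\times H$. For $|x|=1$ and $e\in\{\theta,f_0(x)\}$ we have $|\Lambda_{ab}e|\le|\Lambda_{ab}x|$. Each term of $\mathcal L\psi_\xi$ is therefore bounded by $C|\Lambda_{ab}x|^\gamma$, which is small when $\xi$ and $x(a)-x(b)$ are small. Away from $x(a)=x(b)$, the derivatives converge uniformly as $\xi\to0$. Thus $\mathcal L\psi_\xi\to-\gamma(1-\gamma)\Psi$ uniformly on the sphere.

For small $\xi$, set $\Phi=g+b_0\psi_\xi$. This function is smooth off the origin and homogeneous of degree $\gamma$, and it satisfies $\mathcal L\Phi\le-c|x|^{\gamma-2}$.

On $\mathcal K_{\delta_0}$, the increment of $x=x_i$ is centered Gaussian. Its covariance is within $O(\delta_0+|x|^{-2})$ of $f_0\otimes f_0+(n-1)q^2\theta\otimes\theta$. Taylor's formula and Gaussian tails give the drift

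$$\tfrac12\mathcal L\Phi(x)+O\bigl(\delta_0|x|^{\gamma-2}+|x|^{\gamma-3}\bigr).$$

This proves (12).

**Step 2: reaching two clusters.** We claim that there are $c_1,C_1>0$, depending on $\delta$, with the following property. From any state with $M=|X|$ large, with probability at least $c_1$, the network reaches

$$|x_i|\le\delta^3m,\qquad|x_j-m\theta|\le\delta^3m\quad(j\ne i)\tag{13}$$

for some $i$, $\theta$ and $m\in[M,C_1M]$, while keeping $|X|\le C_1M$.

Fix a unit state $\hat X$ and a channel with $\hat x_i\ne0$. Consider the controlled equations $\dot x_j=a_jf_0(x_i)$, started at $\hat X$.

First take $a_i=1$ and all other controls zero. Then $|x_i|$ does not decrease. After a time change, $x=x_i$ solves $\dot x=Px_+$. The set of maximal entries is preserved, and nonpositive entries decrease. The maximum has logarithmic derivative at most $1-1/B$. Its gap to any smaller positive entry has logarithmic derivative 1. Hence every nonmaximal entry becomes nonpositive in finite time. At that time $f_0(x_i)$ is a nonzero multiple of a pattern $\theta$.

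Then take $a_i=0$ and $a_j=\pm1$ for $j\ne i$, with the sign that moves these channels along $+\theta$. After a long enough time, (13) holds strictly for some $\hat m\ge1$. Let $S$ be the total duration of the two phases.

Now start the network with $X/M$ near $\hat X$, and run it for $N=\lceil\alpha M^2\rceil$ blocks. Shift the mean of $W_{ji}^t$ by $(MS/N)\,a_j(St/N)$. Under the shifted law, $X^t/M$ is an Euler scheme for the controlled equations, up to an error that vanishes as $M\to\infty$ and a martingale of variance $O(\alpha)$. The field $f_0$ is Lipschitz near the path of $x_i$.

Take the neighborhood and $\alpha$ small, and $M$ large. By the inequalities of Doob and Gronwall, with shifted probability at least $\frac12$ the network follows the controlled path closely enough to give (13), with $m=M\hat m$.

The squared shifts sum to at most $C/\alpha$, so the likelihood ratio has second moment at most $e^{C/\alpha}$. By Cauchy–Schwarz, the original probability is at least $\frac14e^{-C/\alpha}$. A finite cover of the unit sphere proves the claim.

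**Step 3: counting returns.** Start from (13). Stop at the first time $\vartheta$ at which $|x_i|\ge\delta^2m$, or $|x_j-m\theta|\ge\delta m/2$ for some $j\ne i$. For large $m$, the state lies in $\mathcal K_\delta$ before $\vartheta$. The constants in this step do not depend on $\delta$.

By (F3), $\mathbb E\vartheta\le C\delta^4m^2$. Chebyshev's inequality shows that a channel $j\ne i$ causes the stop with probability at most $C\delta^2$.

By (12) and optional stopping, channel $i$ causes the stop before visiting $\{|x|\le R\}$ with probability at most $C\delta^\gamma$. After each visit, it causes the stop before the next visit with probability at most $C(\delta^2m)^{-\gamma}$. The probability of fewer than $m^{2\gamma-1}$ visits before $\vartheta$ is thus at most

$$C\delta^2+C\delta^\gamma+C\delta^{-2\gamma}m^{\gamma-1}.$$

This is below $\frac12$ for small $\delta$ and large $m$.

**Step 4: all scales.** During a successful Step 2, and afterwards before $\vartheta$, we have $|X|<C_2M$ for some $C_2\ge1$. Put $b=2C_2$, and let $T_k$ be the first time that $|X^t|\ge b^k$.

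Apply (F3) to the process stopped when $|X^t|$ falls below a fixed positive level. Then (F2) and Borel–Cantelli show that almost surely $T_k\le k^2b^{2k}$ for large $k$. By (F1), also $|X^{T_k}|\le2b^k$ for large $k$.

Let $E_k$ be the event that either $|X^{T_k}|>2b^k$, or for some $i,\theta$ the interval $[T_k,T_{k+1})$ contains at least $b^{(2\gamma-1)k}$ times with

$$X^t\in\mathcal K_\delta,\qquad|x_i^t|\le R,\qquad\min_{j\ne i}|x_j^t|\ge b^k/2 .$$

This event belongs to $\mathcal F_{T_{k+1}}$. For large $k$, its conditional probability given $\mathcal F_{T_k}$ is at least $c_1/2$. By Borel–Cantelli, for all large $\bar k$ some $E_k$ with $\gamma\bar k\le k\le\bar k$ occurs.

Take the largest $\bar k$ with $(\bar k+1)^2b^{2\bar k+2}\le L/2$. We obtain at least $L^{\gamma(2\gamma-1)/2-o(1)}$ times satisfying (7). Choosing $\gamma$ close to 1 completes the proof. ∎

## Appendix C

We prove Lemma 3. Over a fixed number of blocks with bounded weights, the channels $j\ne i$ satisfy $f(x_j)\to q\theta$ and $Df(x_j)\to0$ as $\delta\to0$. The convergence is uniform over starting states in $\mathcal K_\delta$. The limiting dynamics are (6) for $x=x_i$, together with

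$$v_j^{t+1}=v_j^t+W_{ji}^t\,Df(x_t)v_i^t\qquad(1\le j\le n),\qquad w_t=W^t_{ii}.$$

Convergence of the perturbations is uniform as long as $|V^0|$ is bounded and the entries of $x_t$ stay away from zero. It therefore suffices to prove both claims for the limit, with strict margins, and to choose $\delta$ last.

**Second claim.** Start (6) on the line, with $s_0\in[1,2]$. There are $T$ and $C_0$ such that, with probability at least $\frac12$, some $t\le T$ satisfies

$$s_t\in[\tfrac54,\tfrac74],\qquad|\Pi_t^0|\ge2G,\qquad|\Pi_t^\pm|\le\tfrac14,$$

with $|s_k|\ge1/C_0$ and $\|W^k\|\le C_0$ for all $k\le t$. For each $s_0$ this follows from Lemma 1. The constants can be chosen uniformly in $s_0$, because the densities of $s_1$ have a common integrable majorant and the logarithms of the first multipliers are uniformly tight.

On this event, the $t$-step map of (6) has uniformly bounded second derivatives in a uniform neighborhood of $s_0\theta$. Its derivative at $s_0\theta$ is diagonal, with entries $\Pi_t^0,\Pi_t^\pm$. For small $\nu$, a starting point $s_0\theta+y$ with $|y|\le\nu$ and an aligned perturbation therefore give

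$$s_t\in[\tfrac98,\tfrac{15}8],\qquad|y_t|\le\tfrac\nu2,\qquad|Y_t|\ge\tfrac32G|Y_0|,\qquad|v_i^t-Y_t\theta|\le\tfrac12|Y_0| .$$

In the limit, every change of $V$ is driven by $v_i$. Hence $|V^t|\le|V^0|+C_3|Y_0|$, with $C_3$ independent of $K$. Take $K=\max(1,C_3)$. Then $|V^t|\le2K|Y_0|\le\frac23K|Y_t|$, as required.

**First claim.** From any $x$, three suitable choices of $(w,z)$ lead exactly to $\frac32\theta$.

1. Take $w=0$, and use $z$ to make $s$ so large that $x$ has the signs of $\theta$.
2. Take $w=-r(x)$, which removes $y^+$ by (5). Use $z$ to give the result the signs of $-\theta$.
3. Take $w=-r(x)$, which removes $y^-$. Use $z$ to set $s=\frac32$.

The map $f$ is continuous, and Gaussian densities are positive. By compactness of $\{|x|\le R\}$, any fixed neighborhood of $\frac32\theta$ is thus reached, using bounded weights, with uniformly positive probability. ∎

## Appendix D

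We prove Lemma 4. Inequalities involving powers of $t$ hold almost surely for all large $t$, with deterministic exponents. There are finitely many patterns and sets of channels, so we may fix them.

Let $Q$ be a real polynomial of degree at most $k$ in a standard Gaussian vector $g$ of fixed dimension. The inequality of Carbery and Wright (2001) states that $\mathbb P(|Q(g)|\le\eta\|Q\|_{L^2})\le C\eta^{1/k}$ if $Q\neq 0$. By equivalence of norms, $|Q(z)|\le C(1+|z|)^k\|Q\|_{L^2}$ for complex $z$. Consequently, for every $C$ there is a $C'$ such that

$$\mathbb P\bigl(|Q(g)|\le t^{-C'}|Q(z)|\bigr)\le t^{-2}\qquad\text{if }|z|\le t^C\text{ and }Q(z)\ne0.\tag{14}$$

**Step 1: the perturbation stays away from the activations.** Fix a set $I$ of $d+3$ channels. Write

$$(U_t)_I=X_I^tb_t+E_t,\qquad E_t\perp\operatorname{col}X_I^t,\qquad N_t=|E_t| .$$

We show that

$$\max_{k\le t}|U_k|\le t^CN_t.\tag{15}$$

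By Lemma 2, $\inf_t\operatorname{vol}(X_I^t)>0$. Together with (F1), this shows that the singular values of $X_I^t$ lie in $[t^{-d},t]$.

Let $\omega_t=N_t\operatorname{vol}(X_I^t)$, the volume of the matrix $[X_I^t,(U_t)_I]$. Genericity gives $\omega_0>0$. By Lemma 2 and Markov's inequality, $\mathbb P(\omega_t\le t^{-3}\omega_k)\le t^{-3}$ for $k\le t$. Borel–Cantelli then gives

$$\max_{k\le t}N_k\le t^CN_t.\tag{16}$$

Put $e_t=D_t\theta-F_tb_t\in\mathbb R^n$. Column operations give

$$\omega_{t+1}=\operatorname{vol}\bigl[X_I^t+W_I^tF_t,\ E_t+W_I^te_t\bigr].$$

Its square is a polynomial in $W_I^t$ of bounded degree. Evaluate it at $W_I^t=E_te_t^\top/(N_t|e_t|)$, which has norm one, or at zero if $e_t=0$. There the volume equals $(N_t+|e_t|)\operatorname{vol}(X_I^t)$. By (14),

$$N_t+|e_t|\le t^CN_{t+1}.\tag{17}$$

The vector $X_I^{t+1}(b_{t+1}-b_t)$ is the orthogonal projection of $E_t+W_I^te_t$ onto $\operatorname{col}X_I^{t+1}$. Hence $|b_{t+1}-b_t|\le t^CN_{t+1}$. Summing and using (16) gives $\max_{k\le t}|b_k|\le t^CN_t$. Finitely many initial terms can be absorbed here, because $N_t\ge t^{-C}N_0$.

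Finally, $U_{k+1}-U_k=W^k(e_k+F_kb_k)$. Summing once more, with (16) and (17), proves (15).

**Step 2: independent variations along $\theta$.** Suppose that at time $t-1$ the channels $j\ne i$ have the signs of $\theta$ and the singular value bounds of Step 1 hold. Then $\theta=\sum_{j\ne i}\alpha_jx_j^{t-1}$ with $|\alpha_j|\le t^C$. Applying $P\mathbf 1_A$ gives

$$q\theta=\sum_{j\ne i}\alpha_j\,r(x_j^{t-1})f(x_j^{t-1}).$$

So there is an $\mathcal F_{t-1}$-measurable unit vector $z\in\mathbb R^n$ with $F_{t-1}^\top z=\alpha\theta$ and $\alpha\ge t^{-C}$.

Condition on $\mathcal F_{t-1}$ and on $W^{t-1}(I-zz^\top)$. Then

$$x_j^t=s_j\theta+y_j,\qquad v_j^t=h_j+s_jb,\qquad b=D_{t-1}^\top z/\alpha .$$

The vectors $y_j,h_j,b$ are fixed, and the $s_j$ are independent Gaussians of variance $\alpha^2$. By (F1), we may assume that $|y_j|$ and the conditional means of the $s_j$ are at most $2t$ in absolute value.

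Define the fixed numbers $o_j=\langle\theta,h_j\rangle+\langle y_j,b\rangle$. They are the entries of $U_t-X^t(2\langle\theta,b\rangle\theta-b)$. By (15), all but at most $d+2$ of them satisfy

$$|o_j|\ge t^{-C}\max_{k\le t}|U_k|.\tag{18}$$

Since $n\ge3d+3$, at least $2d$ channels $j\ne i$ satisfy (18).

For $u,\beta\in H$, put $x=s\theta+y_j$ and $v=h_j+sb$, and define

$$Q_j(s)=\bigl(\langle u,\mathbf 1_Av\rangle-\langle\beta,\mathbf 1_Ax\rangle\bigr)(s^2+|y_j|^2+\kappa)-\langle u,\mathbf 1_Ax\rangle\langle x,v\rangle .$$

This polynomial has degree at most three in $s$ and is linear in $(u,\beta)$. If channel $j$ has the signs of $\theta$ at time $t$, then (3) gives

$$(D_tu-F_t\beta)_j=Q_j(s_j)/r(x_j^t)^3.\tag{19}$$

Normalize $\langle u,\theta\rangle=1$. Evaluate $Q_j$ at the imaginary point $s=\mathrm i\chi$, where $\chi^2=|y_j|^2+\kappa$. The first term vanishes. The two factors of the second term have imaginary parts $q\chi$ and $o_j\chi$. Hence $|Q_j(\mathrm i\chi)|\ge q\kappa|o_j|$. By (14), for each fixed $(u,\beta)$ and each $j$ with $o_j\ne0$,

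$$\mathbb P\bigl(|Q_j(s_j)|\le t^{-C'}|o_j|\bigr)\le t^{-2}.\tag{20}$$

**Step 3: uniformity in $(u,\beta)$.** Take any $2d$ channels with $o_j\ne0$. For each of them, define

$$\mathcal C_j=\bigl\{(u,\beta):\langle u,\theta\rangle=1,\ |Q_j(s_j)|\le t^{-C'}|o_j|\bigr\}.$$

Under our conditioning, these are independent closed convex subsets of an affine space of dimension $2d-1$.

Suppose they intersect, and let $\zeta$ be the point of least norm in the intersection. Apply Helly's theorem to these sets together with the open ball of radius $|\zeta|$. It shows that $\zeta$ is already the point of least norm in the intersection of some $2d-1$ of the sets.

For each choice of the omitted set, that point is independent of the omitted set. By (20), it lies in that set with probability at most $t^{-2}$. The full intersection is therefore nonempty with probability at most $2d\,t^{-2}$.

By Borel–Cantelli, all these intersections are empty for large $t$. Choose $2d$ channels $j\ne i$ satisfying (18). For every $(u,\beta)$ with $\langle u,\theta\rangle=1$, one of them has $|Q_j(s_j)|>t^{-C'}|o_j|$. Then (18), (19) and (F1) give

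$$|D_tu-F_t\beta|\ge t^{-C_*}\max_{k\le t}|U_k| .$$

Minimizing over $\beta$ and rescaling $u$ proves (8). ∎
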